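# ML-MISSO: Multilevel Incremental Stochastic Surrogate Optimization with Optimal Sample Complexity for Nonconvex and Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization-minimization for a sum of $n$ losses often relies on convex surrogates that can only be simulated, typically by a Markov chain. The MISSO method of Karimi, Wai, Moulines and Li covers this setting for constrained, nonconvex and nonsmooth problems, and reaches an $\epsilon$-stationary point with $\mathcal O(n/\epsilon^3)$ Monte Carlo samples. We give a multilevel method that needs $\mathcal O(n/\epsilon+\log^2(2n)/\epsilon^2)$ samples, for the same stationarity measure and with the same order of iterations. The sampled surrogates may be nonsmooth and biased, and their Lipschitz constants do not enter the bound. A matching lower bound for all randomized algorithms determines the sample complexity up to a universal constant. The squared logarithm is necessary for Markov chain samplers and disappears for independent ones. We also show that MISSO itself, with any nondecreasing batch sizes, requires order $n/\epsilon^3$ samples.

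## 1 Introduction

This paper studies how much simulation is needed to solve

$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\tag{1}$$

where $\Theta\subset\mathbb R^p$ is convex and compact and the losses may be nonconvex and nonsmooth. A random point is called $\epsilon$-stationary if its steepest feasible descent slope has mean square at most $\epsilon$.

The MISO method (Mairal, 2015) stores a convex upper bound for each loss and refreshes one of them per iteration. In latent variable models and variational inference these bounds are intractable integrals. Karimi et al. (2022) replace them by Monte Carlo averages. Their main theorem gives the resulting MISSO method an iteration complexity of $\mathcal O(n/\epsilon)$ and a sample complexity of $\mathcal O(n/\epsilon^3)$.

Better rates are known under additional structure. With exact, individually Lipschitz gradients, variance reduction needs $\mathcal O(n+\sqrt n/\epsilon)$ evaluations (Fang et al., 2018), and this is optimal (Peng et al., 2026). For smooth losses with a known convex penalty and a variable metric, Fort & Moulines (2023) allow Markov chain approximations at a cost of $\mathcal O(\sqrt n/\epsilon^2)$ samples. Multilevel Monte Carlo (Giles, 2008) has been used to reduce gradient bias in smooth optimization (Hu et al., 2021; Dorfman & Levy, 2022; Godichon-Baggioni et al., 2026).

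For nonsmooth weakly convex problems, Davis & Grimmer (2019) and Davis & Drusvyatskiy (2019) obtain $\mathcal O(\epsilon^{-2})$ samples. Their bounds require unbiased sampling and depend on a Lipschitz constant. They also certify only that the output is close to a nearly stationary point, which does not bound the slope at the output itself.

To our knowledge, the optimal sample complexity under the assumptions of MISSO was not known. Let $L$ be the surrogate error constant, $\sigma$ the Monte Carlo error constant, and $\Delta\ge\mathcal L(\theta^{(0)})-\inf_\Theta\mathcal L$ a bound on the initial gap. Our results are as follows.

- We introduce the *multilevel MISSO* (ML-MISSO) method. It finds an $\epsilon$-stationary point in $\mathcal O(nL\Delta/\epsilon)$ iterations, with an expected number of samples of order
$$\mathsf N_\epsilon:=\frac{n(L\Delta+\sigma^2)}{\epsilon}+\frac{L\Delta\,\sigma^2\log^2(2n)}{\epsilon^2}.\tag{2}$$
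For independent samples the logarithm can be deleted (Theorem 1).
- We prove that every term of (2) is necessary, including the squared logarithm. This holds even for algorithms that see each sampled surrogate as a whole function (Theorem 2).
- We prove that the order $n/\epsilon^3$ is sharp for MISSO, so the improvement requires a change of algorithm (Theorem 3).

Section 2 describes the method and Section 3 analyzes it. Section 4 states the lower bounds. All proofs are in Appendix A.

**Notations.** We write $[\![1,n]\!]=\{1,\dots,n\}$, use the Euclidean norm, and denote the directional derivative by $f'(\theta,d)$. For $f:\Theta\to\mathbb R$, let
$$\operatorname{Lip}(f):=\sup_{x\ne y\in\Theta}\frac{|f(x)-f(y)|}{\|x-y\|}.$$
For convex $f$, the set $\partial f(x)$ consists of the vectors $v$ with $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y\in\Theta$. It therefore accounts for the constraint.

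## 2 Multilevel Minimization of Finite Sum Nonconvex Functions

Each loss has a surrogate $\widehat{\mathcal L}_i(\cdot;\bar\theta)$ attached to an anchor $\bar\theta\in\Theta$. Losses and surrogates are finite on an open convex neighborhood of $\Theta$. We keep the numbering of the assumptions in Karimi et al. (2022).

**H1.** *Each $\widehat{\mathcal L}_i(\cdot;\bar\theta)$ is convex, dominates $\mathcal L_i$ on $\Theta$, and agrees with it at $\bar\theta$.*

**H2.** *There is $L>0$ such that, for all anchors $\bar\theta_1,\dots,\bar\theta_n\in\Theta$, the error $\widehat e:=\frac1n\sum_i\widehat{\mathcal L}_i(\cdot;\bar\theta_i)-\mathcal L$ is differentiable at each point of $\Theta$ and satisfies $\|\nabla\widehat e\|^2\le2L\widehat e$ there.*

H2 constrains only the averaged error, so it does not provide the individual smoothness behind the $\sqrt n$ rates cited above.

The surrogates have the form $\widehat{\mathcal L}_i(\theta;\bar\theta)=\mathbb E_{z\sim p_i(\cdot;\bar\theta)}[r_i(\theta;\bar\theta,z)]$. A *run* at $(i,\bar\theta)$ is a Markov chain $z_1,z_2,\dots$ with a prescribed initial law and stationary law $p_i(\cdot;\bar\theta)$. Independent sampling is a special case. A *batch of size $M$* at $(i,\bar\theta)$ is the function

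$$\widetilde{\mathcal L}_i^M(\cdot;\bar\theta):=\frac1M\sum_{m=1}^M r_i(\cdot;\bar\theta,z_m)\tag{3}$$

computed from a fresh run.

---

**Algorithm 1** MISSO (Karimi et al., 2022).

1. For every $i$, let $\mathcal A_i$ be a batch of size $M_{(0)}$ at $(i,\theta^{(0)})$.
2. For $k=0,\dots,K_{\max}-1$: draw $i$ uniformly, replace $\mathcal A_i$ by a batch of size $M_{(k)}$ at $(i,\theta^{(k)})$, and let $\theta^{(k+1)}$ minimize $\frac1n\sum_j\mathcal A_j$ over $\Theta$.
3. Return $\theta^{(k)}$, with $k$ uniform on $\{0,\dots,K_{\max}-1\}$.

---

Averaging over components need not remove the bias of the chains, and MISSO controls it by making every stored surrogate accurate. We store coarse surrogates instead, and correct their average by occasional long runs on single components.

The difficulty is that a difference of two batches is in general neither convex nor smooth. We therefore use it only through one vector, obtained by projecting a subgradient from each level of accuracy to the next.

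---

**Algorithm 2** ML-MISSO.

**Input:** $\theta^{(0)}\in\Theta$, $L$, and positive integers $S,T,M,J,M_\star$.

For each epoch $s=0,\dots,S-1$:

1. Set $\bar\theta=c_0=\theta^{(s)}$. For every $i$, draw a batch $\mathcal A_i$ of size $M$ at $(i,\bar\theta)$. Put $\mathcal A=\frac1n\sum_i\mathcal A_i$.
2. For $t=1,\dots,T$:
   - (a) Compute
   $$x_t=\arg\min_{\theta\in\Theta}\Big\{\mathcal A(\theta)+\tfrac L2\|\theta-\bar\theta\|^2+\tfrac{L(t-1)}4\|\theta-c_{t-1}\|^2\Big\}.$$
   - (b) Write $u_t:=L(\bar\theta-x_t)+\frac{L(t-1)}2(c_{t-1}-x_t)$ as $\frac1n\sum_iu_{t,i}$, with $u_{t,i}\in\partial\mathcal A_i(x_t)$.
   - (c) Draw $i$ uniformly. Independently draw a level $\ell$, with $\mathbb P(\ell=j)=2^{-j}$ for $j\in[\![1,J]\!]$ and $\mathbb P(\ell=0)=2^{-J}$.
   - (d) Set $v_0=u_{t,i}$. For $j=1,\dots,\ell$, draw a batch $\mathcal B_j$ of size $2^jM$ at $(i,\bar\theta)$, and let $v_j$ be the projection of $v_{j-1}$ onto $\partial\mathcal B_j(x_t)$.
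   - (e) Set $d_t=2^\ell(v_\ell-v_{\ell-1})$, with $d_t=0$ if $\ell=0$. Set $c_t=x_t-\frac{2}{L(t+1)}d_t$.
3. Set $\theta^{(s+1)}=\frac2{T(T+1)}\sum_{t=1}^Tt\,x_t$.

**Output:** Draw $s$ uniformly in $\{0,\dots,S-1\}$. For every $i$, draw a batch $\mathcal C_i$ of size $M_\star$ at $(i,\theta^{(s)})$. Return
$$\widehat\theta=\arg\min_{\theta\in\Theta}\Big\{\tfrac1n\textstyle\sum_i\mathcal C_i(\theta)+\tfrac L2\|\theta-\theta^{(s)}\|^2\Big\}.$$

---

The decomposition in (b) is the optimality condition of (a). Any measurable choice will do, for example the one of least norm. The *single-level variant* always draws one batch $\mathcal B_1$, of size $M$, and sets $d_t=v_1-v_0$.

Several ingredients are known. The outer loop follows the proximally guided scheme of Davis & Grimmer (2019); see Lyu (2022) for proximal terms in stochastic majorization-minimization. The inner loop is an optimistic step (Rakhlin & Sridharan, 2013) with the averaging of Lacoste-Julien et al. (2012). The random level gives a truncated form of the single-term estimator of Rhee & Glynn (2015).

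Suppose that $\Theta$ has nonempty interior and the $r_i$ are continuously differentiable up to a common convex penalty. One may then skip (b) and the projections, and use $v_j-v_{j-1}=\nabla(\mathcal B_j-\mathcal B_{j-1})(x_t)$ with $\mathcal B_0=\mathcal A_i$. Indeed, the analysis needs only $v_j\in\partial\mathcal B_j(x_t)$ and $\|v_j-v_{j-1}\|\le\operatorname{Lip}(\mathcal B_j-\mathcal B_{j-1})$.

**Example 1: Latent Variable Models.** For EM in an exponential family with natural parameter $\theta$, a batch is the log-partition function minus a linear form given by an average of sufficient statistics. The correction $d_t$ is a rescaled difference of two such averages.

**Example 2: Variational Inference.** With quadratic surrogates and reparametrized gradients, the samples are independent and step (a) is a projection onto $\Theta$. The constant $\sigma^2$ below is a bound on the gradient variance for one fixed observation. Variation between observations does not enter it.

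## 3 Convergence Analysis

Two assumptions concern the sampled functions.

**H3.** *Each $r_i(\cdot;\bar\theta,z)$ is convex and bounded below on $\Theta$.*

**H4.** *There is $\sigma\ge0$ such that, for all $i$, $\bar\theta$ and $M\ge1$,*
$$\mathbb E\Big[\operatorname{Lip}\big(\widetilde{\mathcal L}_i^M(\cdot;\bar\theta)-\widehat{\mathcal L}_i(\cdot;\bar\theta)\big)\Big]\le\frac{\sigma}{\sqrt M}.$$

We write **H4′** for the stronger mean-square bound $\mathbb E[\operatorname{Lip}(\cdot)^2]\le\sigma^2/M$.

**Relation to the original assumption.** For a difference $f$ of continuous convex functions, $\operatorname{Lip}(f)$ is the supremum of $|f'(x,y-x)|/\|y-x\|$. Thus $\sigma$ plays the role of the constant $C_{\mathsf{gr}}$ of Karimi et al. In the version of their paper that we follow, the display defining $C_{\mathsf{gr}}$ contains a square and mentions only the direction $\theta-\bar\theta$. The last step of the proof of their Theorem 1, however, uses a first-moment bound $C_{\mathsf{gr}}/\sqrt M$ in all feasible directions, at a point that depends on the sample. H4 states the condition in the form used there. They also assume
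$$\mathbb E\Big[\sup_{\theta\in\Theta}\big|\widetilde{\mathcal L}^M_i(\theta;\bar\theta)-\widehat{\mathcal L}_i(\theta;\bar\theta)\big|\Big]\le\frac{C_{\mathsf r}}{\sqrt M},\tag{4}$$
which our upper bound does not need.

**Robust batches.** Under H4′ we use the plain batches (3) and set $\bar\sigma=\sigma$. Under H4 alone we use the metric median of Nemirovski & Yudin (1983); see also Hsu & Sabato (2016). Draw five independent copies $f_1,\dots,f_5$ of (3). Keep the $f_k$ for which the median of the five numbers $\operatorname{Lip}(f_k-f_l)$, $l\in[\![1,5]\!]$, is smallest. In this case set $\bar\sigma^2=126\sigma^2$.

**Stationarity measure.** As in the analysis of MISSO, we use
$$g_-(\bar\theta):=\max\Big\{0,\ \sup_{\theta\in\Theta\setminus\{\bar\theta\}}\frac{-\mathcal L'(\bar\theta,\theta-\bar\theta)}{\|\theta-\bar\theta\|}\Big\},$$
which vanishes exactly at the stationary points of (1).

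---

**Theorem 1.** *Assume H1–H3, and either H4′ with plain batches or H4 with robust batches. Then Algorithm 2 satisfies*
$$\mathbb E\big[g_-(\widehat\theta)^2\big]\le\frac{16L\Delta}S+\bar\sigma^2\Big(\frac{384J}{MT}+\frac{32}{2^JM}+\frac{18}{M_\star}\Big).\tag{5}$$
*If H4′ holds and the plain batches are unbiased, as with independent sampling, the single-level variant satisfies*
$$\mathbb E\big[g_-(\widehat\theta)^2\big]\le\frac{16L\Delta}S+\sigma^2\Big(\frac{256}{MT}+\frac{18}{M_\star}\Big).\tag{6}$$

---

**Iteration Complexity of ML-MISSO.** For $0<\epsilon\le L\Delta$, choose
$$S=\Big\lceil\frac{32L\Delta}\epsilon\Big\rceil,\qquad M_\star=1+\Big\lfloor\frac{868\bar\sigma^2}\epsilon\Big\rfloor,\qquad J=1+\lfloor\log_2n\rfloor,$$
$$M=\lceil JM_\star/n\rceil,\qquad T=\min\{n,JM_\star\}.$$
Then $JM_\star\le MT\le2JM_\star$ and $2^JM\ge M_\star$. The right side of (5) is therefore at most $\epsilon/2+434\bar\sigma^2/M_\star\le\epsilon$. The method performs $ST+1=\mathcal O(nL\Delta/\epsilon)$ surrogate minimizations, the same order as MISSO.

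**Sample Complexity of ML-MISSO.** With plain batches, an inner step uses on average $\sum_{j=1}^J2^{-j}\sum_{l=1}^j2^lM\le2JM$ samples. Since $nM\le n+JM_\star$ and $J^2=\mathcal O(n)$, the expected total is at most
$$S(nM+2JMT)+nM_\star\le S(n+5J^2M_\star)+nM_\star=\mathcal O(\mathsf N_\epsilon).$$
Robust batches multiply the count by five. For the single-level variant, the same choices with $J=1$ give (2) without the logarithm.

The hidden constants are universal. In particular, if $\sigma^2\le L\Delta$ and $\sigma^2\log^2(2n)/\epsilon\le n$, then $\mathcal O(nL\Delta/\epsilon)$ samples suffice. This is the order of the iteration bound for MISO with exact surrogates.

## 4 Lower Bounds

An algorithm knows $n,\Theta,\theta^{(0)},L,\Delta,\sigma$ and may be randomized and adaptive. With one *sample* it either starts a run at a pair $(i,\bar\theta)$ of its choice or advances an earlier run by one step. It then receives the new state $z$ and the entire function $r_i(\cdot;\bar\theta,z)$. All other computation is free.

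Fix $n\ge1$, $L,\Delta>0$ and $\sigma\ge0$. Let $\mathcal P$ be the class of instances, of any dimension, that satisfy H1–H3 and H4′ and have initial gap at most $\Delta$. We also require
$$\operatorname{diam}\Theta\le17\sqrt{\Delta/L},\qquad\text{and (4) with } C_{\mathsf r}=15\sigma\sqrt{\Delta/L}.\tag{7}$$
These restrictions only strengthen the lower bounds.

---

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $0<\epsilon\le10^{-5}L\Delta$. If an algorithm achieves $\mathbb E[g_-(\widehat\theta)]\le\sqrt\epsilon$ on every instance of $\mathcal P$, then its worst-case expected number of samples is at least $c\,\mathsf N_\epsilon$. For the subclass with independent sampling, the same holds with the factor $\log^2(2n)$ deleted from (2).*

---

Theorems 1 and 2 thus determine the minimax sample complexity, under H4 and under H4′. Our proof for the term $n\sigma^2/\epsilon$, which matters only if $\sigma^2>L\Delta$, uses dimension exponential in $n$. The other terms use polynomial dimension.

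---

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $0<\epsilon\le10^{-5}L\Delta$, and fix $K_{\max}$ and nondecreasing batch sizes $M_{(k)}\ge1$. If the output of Algorithm 1 has $\mathbb E[g_-]\le\sqrt\epsilon$ on every instance of $\mathcal P$, then*
$$\sum_{k<K_{\max}}M_{(k)}\ge c\,\frac{n\sigma^2(L\Delta)^2}{\epsilon^3}.$$

---

With $C_{\mathsf r}$ as in (7), this is of order $nL^3\Delta C_{\mathsf r}^2/\epsilon^3$. It matches the sample complexity $nL^3/\epsilon^3$ stated by Karimi et al.

## 5 Conclusion

The sample complexity of finite sum optimization with simulated convex surrogates is given by (2). ML-MISSO attains it, while MISSO requires order $n/\epsilon^3$ samples. Our results count samples and treat the convex subproblems, projections and robust selection as exact. The tuning uses bounds on $L$, $\Delta$ and $\sigma$, and we have not tested the method numerically. Warm-started chains and samples coupled across anchors lie outside the model of Section 4 and may permit better rates.

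## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

The exact surrogates are finite and convex near the compact set $\Theta$, hence Lipschitz on it. By H3 and H4, every batch is almost surely convex and Lipschitz on $\Theta$. We use two lemmas, proved in Appendix A.4. The first also shows that steps (b) and (d) are well defined.

**Lemma 1.** *Let $f_1,f_2,\dots$ be convex and Lipschitz on $\Theta$, and let $x,\bar\theta\in\Theta$.*

*(i) $\partial(\frac1n\sum_{i=1}^nf_i)(x)=\frac1n\sum_{i=1}^n\partial f_i(x)$.*

*(ii) Every $v\in\partial f_1(x)$ is within distance $\operatorname{Lip}(f_1-f_2)$ of a point of $\partial f_2(x)$.*

*(iii) Assume H1 and H2, and let $f=\frac1n\sum_i\widehat{\mathcal L}_i(\cdot;\bar\theta)$. Then $g_-(x)\le\|v\|+L\|x-\bar\theta\|$ for every $v\in\partial f(x)$.*

**Lemma 2.** *In either setting of Theorem 1, a batch $\mathcal B$ of size $M$ at $(i,\bar\theta)$ satisfies $\mathbb E[\operatorname{Lip}(\mathcal B-\widehat{\mathcal L}_i(\cdot;\bar\theta))^2]\le\bar\sigma^2/M$.*

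Fix an epoch and condition on everything that precedes it. Put
$$f_i=\widehat{\mathcal L}_i(\cdot;\bar\theta),\qquad f=\tfrac1n\textstyle\sum_if_i,\qquad R=\tfrac L2\|\cdot-\bar\theta\|^2,\qquad\Phi=f+R.$$
Let $x_\star$ minimize $\Phi$ on $\Theta$. Strong convexity gives
$$\Phi(x)-\Phi(x_\star)\ge\tfrac L2\|x-x_\star\|^2,\qquad x\in\Theta.\tag{8}$$
Let $\mathcal F_t$ be generated by the $\mathcal A_i$ and the inner steps before $t$. Then $x_t$, $u_t$ and the $u_{t,i}$ are $\mathcal F_t$-measurable.

**Step 1: the correction.** Set $V=6J\bar\sigma^2/M$ and $\beta=\bar\sigma/\sqrt{2^JM}$. We claim that $\mathbb E\|d_t\|^2\le V$ and
$$\mathbb E[\langle u_t+d_t,x_t-x_\star\rangle\mid\mathcal F_t]\ge f(x_t)-f(x_\star)-\beta\|x_t-x_\star\|.\tag{9}$$

For the analysis, generate all of $\mathcal B_1,\dots,\mathcal B_J$ and $v_1,\dots,v_J$, independently of $\ell$. Put $\mathcal B_0=\mathcal A_i$ and $\delta_j=\operatorname{Lip}(\mathcal B_j-f_i)$. Lemma 2 gives $\mathbb E\delta_j^2\le\bar\sigma^2/(2^jM)$. For $j=0$ this uses that $i$ is independent of the stored batches.

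By Lemma 1(ii), $\|v_j-v_{j-1}\|\le\delta_j+\delta_{j-1}$, however $x_t$ depends on the stored batches. Hence
$$\mathbb E\|d_t\|^2=\sum_{j=1}^J2^j\,\mathbb E\|v_j-v_{j-1}\|^2\le\sum_{j=1}^J2^{j+1}\big(\mathbb E\delta_j^2+\mathbb E\delta_{j-1}^2\big)\le V.$$

Averaging over $\ell$ telescopes, and $\mathbb E[v_0\mid\mathcal F_t]=u_t$. Therefore $\mathbb E[u_t+d_t\mid\mathcal F_t]=\mathbb E[v_J\mid\mathcal F_t]$. Since $v_J\in\partial\mathcal B_J(x_t)$,
$$\langle v_J,x_t-x_\star\rangle\ge\mathcal B_J(x_t)-\mathcal B_J(x_\star)\ge f_i(x_t)-f_i(x_\star)-\delta_J\|x_t-x_\star\|.$$
The batch $\mathcal B_J$ is fresh, so $\mathbb E[\delta_J\mid\mathcal F_t]\le\beta$. This proves (9).

In the single-level variant, $\|d_t\|\le\delta_0+\delta_1$. Unbiasedness gives $\mathbb E[\mathcal B_1(x_t)-\mathcal B_1(x_\star)\mid\mathcal F_t]=f(x_t)-f(x_\star)$. The claim then holds with $V=4\sigma^2/M$ and $\beta=0$.

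**Step 2: one epoch.** Consider the quadratic
$$x\mapsto\langle u_t,x\rangle+R(x)+\tfrac{L(t-1)}4\|x-c_{t-1}\|^2 .$$
Its Hessian is $\frac{L(t+1)}2I$, and its gradient vanishes at $x_t$ by the definition of $u_t$. Comparing its values at $x_t$ and $x_\star$ gives
$$\langle u_t,x_t-x_\star\rangle+R(x_t)-R(x_\star)\le\tfrac{L(t-1)}4\|c_{t-1}-x_\star\|^2-\tfrac{L(t+1)}4\|x_t-x_\star\|^2.$$
The definition of $c_t$ gives
$$\langle d_t,x_t-x_\star\rangle=\tfrac{L(t+1)}4\big(\|x_t-x_\star\|^2-\|c_t-x_\star\|^2\big)+\frac{\|d_t\|^2}{L(t+1)}.$$
Add the two relations, multiply by $t$ and sum. The distances telescope, leaving
$$\sum_{t=1}^Tt\big[\langle u_t+d_t,x_t-x_\star\rangle+R(x_t)-R(x_\star)\big]\le\frac1L\sum_{t=1}^T\|d_t\|^2.$$
By (8),
$$\beta\|x_t-x_\star\|\le\tfrac L4\|x_t-x_\star\|^2+\tfrac{\beta^2}L\le\tfrac12\big(\Phi(x_t)-\Phi(x_\star)\big)+\tfrac{\beta^2}L.$$
Taking expectations, and using (9) and the convexity of $\Phi$, we obtain
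$$\mathbb E[\Phi(\theta^{(s+1)})]-\Phi(x_\star)\le\frac1L\Big(\frac{4V}T+2\beta^2\Big).\tag{10}$$

**Step 3: summing over epochs.** Write $x_\star^{(s)}$ for the minimizer in epoch $s$. By H1, $\mathcal L\le\Phi$ on $\Theta$, with equality at $\theta^{(s)}$. Thus (8) gives $\Phi(x_\star^{(s)})\le\mathcal L(\theta^{(s)})-\frac L2\|x_\star^{(s)}-\theta^{(s)}\|^2$. Insert this and $\mathcal L(\theta^{(s+1)})\le\Phi(\theta^{(s+1)})$ into (10), take total expectations and sum:
$$\frac{L^2}S\sum_{s=0}^{S-1}\mathbb E\|x_\star^{(s)}-\theta^{(s)}\|^2\le\frac{2L\Delta}S+\frac{8V}T+4\beta^2.\tag{11}$$

**Step 4: the output.** Let $\bar\theta,f,x_\star$ refer to the selected epoch, and put $\delta=\operatorname{Lip}(\frac1n\sum_i\mathcal C_i-f)$. Lemma 2 and Jensen's inequality give $\mathbb E\delta^2\le\bar\sigma^2/M_\star$.

By the optimality of $\widehat\theta$ and Lemma 1(ii), there is $\xi$ with $\|\xi\|\le\delta$ and $L(\bar\theta-\widehat\theta)+\xi\in\partial f(\widehat\theta)$. Also $L(\bar\theta-x_\star)\in\partial f(x_\star)$. Monotonicity of $\partial f$ yields $L\|\widehat\theta-x_\star\|^2\le\langle\xi,\widehat\theta-x_\star\rangle$, so $L\|\widehat\theta-x_\star\|\le\delta$. By Lemma 1(iii),
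$$g_-(\widehat\theta)\le\delta+2L\|\widehat\theta-\bar\theta\|\le3\delta+2L\|x_\star-\bar\theta\|.$$
Squaring and applying (11),
$$\mathbb E[g_-(\widehat\theta)^2]\le\frac{18\bar\sigma^2}{M_\star}+\frac{16L\Delta}S+\frac{64V}T+32\beta^2.$$
The two choices of $(V,\beta)$ in Step 1 give (5) and (6). $\square$

### A.2 Proof of Theorem 2

It suffices to prove each term of (2) separately. For the terms containing $\sigma$ we may assume $\sigma>0$.

We use chain functions in the manner of Carmon et al. (2020), conceal the next link as in Arjevani et al. (2023), and take direct sums as in Fang et al. (2018). The squared logarithm comes from placing chains on groups of components of every dyadic size. Set
$$E=25\epsilon,\qquad K=\lfloor L\Delta/(144E)\rfloor\ge16 .$$

**Step 1: one chain.** For an integer $D$ fixed in Step 4, let $X$ be the product of $K$ copies of $\{x\in\mathbb R_+^D:\sum_kx_k\le1\}$. Given hidden indices $a_1,\dots,a_K\in[\![1,D]\!]$, put $y_0=1$ and $y_t=x_{t,a_t}$. Define
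$$\psi(y)=\max\{0,2y-1\}^2,\qquad F(x)=-\sum_{t=1}^K\psi(y_{t-1})\,y_t.$$
On $[0,1]$ we have $0\le\psi\le1$ and $0\le\psi'\le4$, and $\psi'$ is $8$-Lipschitz. With the convention $y_{K+1}=0$,
$$\partial F/\partial y_t=-\psi(y_{t-1})-\psi'(y_t)y_{t+1}.$$
Hence $\nabla F$ is Lipschitz on $X$ with constant $4+8+4=16$. Also $F(0)=0$ and $F\ge-K$ on $X$.

Suppose $y_K<1$, and let $t$ be the first index with $y_t<1$. Moving the $t$-th factor of $x$ to the vertex $e_{a_t}$ is a step of length at most $\sqrt2(1-y_t)$. The directional derivative along it is at most $-(1-y_t)$. Thus
$$y_K<1\ \Longrightarrow\ F\text{ has a feasible unit direction of slope at most }-1/\sqrt2.\tag{12}$$

For an anchor $\bar x\in X$, the linearization of the $t$-th term of $F$ is
$$h_t(x)=-\psi(\bar y_{t-1})y_t-\psi'(\bar y_{t-1})\bar y_t(y_{t-1}-\bar y_{t-1}).$$
Set $h_{K+1}=0$. Each $h_t$ involves only the indices $a_{t-1},a_t$, and satisfies $\|\nabla h_t\|^2\le17$ and $|h_t|\le5$ on $X$. Let $\pi=\max\{0\le t\le K:\bar y_t>1/2\}$. Then $h_t=0$ for $t>\pi+1$. For $\chi\in\mathbb R$, define the convex quadratic
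$$Q^\chi(x;\bar x)=\sum_{t=1}^\pi h_t(x)+\chi\,h_{\pi+1}(x)+16\|x-\bar x\|^2.\tag{13}$$
For $\chi=1$ the $h_t$ sum to the linearization of $F$. The error $e=Q^1-F$ therefore vanishes at $\bar x$, and on $X$ it satisfies $e\ge8\|x-\bar x\|^2$ and $\|\nabla e\|\le48\|x-\bar x\|$. Consequently
$$\|\nabla e\|^2\le288\,e.\tag{14}$$

**Step 2: direct sums.** Take a finite set $\mathcal V$ of blocks. Each block $b$ has:

- its own hidden indices, which define $F_b$ and $Q_b^\chi$;
- a nonempty group $I_b\subset[\![1,n]\!]$ and a weight $w_b=n/|I_b|$;
- a scale $\eta_b>0$, where $\sum_b\eta_b^2=E$, and a length $\lambda_b=144\eta_b/L$;
- a multiplier $\chi_b(z)$ with mean one under the stationary law.

Let $\Theta=\prod_b\lambda_bX$, with points $\theta=(\lambda_bx_b)_b$ and $\theta^{(0)}=0$. Define
$$\mathcal L_i(\theta)=\sum_{b:\,i\in I_b}w_b\eta_b\lambda_bF_b(x_b),\qquad r_i(\theta;\bar\theta,z)=\sum_{b:\,i\in I_b}w_b\eta_b\lambda_bQ_b^{\chi_b(z)}(x_b;\bar x_b).$$
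Then $\mathcal L=\sum_b\eta_b\lambda_bF_b$, and H1 and H3 hold.

By (14), the scaled error $\eta_b\lambda_be$ satisfies the inequality in H2, since $288\eta_b/\lambda_b=2L$. That inequality is preserved by averaging over the anchors of the components in $I_b$, by Jensen's inequality. It is also preserved by summing over orthogonal blocks. So H2 holds.

The gap is at most $144KE/L\le\Delta$, and $(\operatorname{diam}\Theta)^2\le2K\sum_b\lambda_b^2\le288\Delta/L$.

Let $\bar\chi_b$ be the average of $\chi_b$ over a run of length $M$ on component $i$, and put
$$\Xi=\sum_{b:\,i\in I_b}w_b^2\eta_b^2(\bar\chi_b-1)^2.$$
The batch error is affine, with squared gradient norm at most $17\Xi$. By Cauchy–Schwarz its absolute value is at most $5(\Xi\sum_b\lambda_b^2)^{1/2}\le60\sqrt{\Xi\Delta/L}$. The instance therefore belongs to $\mathcal P$ provided that
$$\mathbb E\,\Xi\le\sigma^2/(17M)\quad\text{for all }i\text{ and }M.\tag{15}$$

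**Step 3: three families.** Each family comes with a budget $N$.

*(a) Exact surrogates.* Take the $n$ singleton groups, $\eta_b^2=E/n$ and $\chi_b\equiv1$. Then $\Xi=0$. Set $N=nK/2$.

*(b) Independent samples.* Take one block, with group $[\![1,n]\!]$. Let the $z_m$ be independent Bernoulli variables with parameter $\rho=17E/(17E+\sigma^2)$, and let $\chi(z)=z/\rho$. Then $\mathbb E\,\Xi=E(1-\rho)/(\rho M)$, which gives (15). Set $N=K/(16\rho)$.

*(c) Markov samples.* Let $J=1+\lfloor\log_2n\rfloor$ and $\Lambda=J\sigma^2/(272E)$. For each depth $j=0,\dots,J-1$, partition $[\![1,n]\!]$ into $2^j$ groups of size at least $n2^{-j-1}$. Give each group a block with
$$\eta_b^2=\frac E{J2^j},\qquad\chi_b(z)=\mathbf 1\{z\ge\Lambda2^{-j}\}.$$
The chain is $z_m=\min\{m,\lceil\Lambda\rceil\}$, a deterministic burn-in. Its stationary law is the point mass at $\lceil\Lambda\rceil$, where every $\chi_b$ equals one.

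Each component lies in one group per depth. At depth $j$ we have $w_b\le2^{j+1}$ and $|\bar\chi_b-1|\le\min\{1,q2^{-j}\}$, where $q=\Lambda/M$. Splitting the sum according to whether $2^j\le q$,
$$\Xi\le\frac{4E}J\sum_{j\ge0}\min\{2^j,q^22^{-j}\}\le\frac{16Eq}J=\frac{\sigma^2}{17M}.$$
Set $N=KJ\Lambda/4$.

**Step 4: what an algorithm can learn.** Fix a family and take $D\ge8(N+1)K|\mathcal V|$. Draw all hidden indices independently and uniformly. Suppose that an algorithm uses at most $N/4$ samples in expectation on each instance. It then stops within $N$ samples with probability at least $3/4$.

Couple its execution with a simulation that uses the same random choices and is halted if it would exceed $N$ samples. For each block, the simulation keeps a counter $k_b$, initially $0$. The first $k_b$ indices of the block are called *disclosed*.

- When a run starts, record $\widetilde\pi_b=\max\{0\le t\le k_b:\bar y_{b,t}>1/2\}$ for its anchor.
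- Answer all samples of that run using $\widetilde\pi_b$ in place of $\pi$ in (13).
- If a sample of that run has $i\in I_b$ and $\chi_b(z)\ne0$, replace $k_b$ by $\max\{k_b,\min\{\widetilde\pi_b+1,K\}\}$.

The decision to disclose an index does not depend on undisclosed indices. Each answer involves only indices disclosed once the counters are updated. Given the simulated history, the undisclosed indices thus remain independent and uniform. Moreover, a run raises each counter by at most one.

Call an anchor or output *lucky* if $y_{b,t}>1/2$ for a pair $(b,t)$ that is undisclosed when the point is chosen. Each factor of $X$ has at most one coordinate above $1/2$. A given point is therefore lucky with conditional probability at most $K|\mathcal V|/D$. There are at most $N+1$ such points, so with probability at least $7/8$ none is lucky. In that case $\widetilde\pi_b$ always equals the true $\pi$, and the two executions agree within the budget.

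Measure progress at the end of the simulation by $P=E^{-1}\sum_b\eta_b^2k_b$.

- In (a), each sample adds at most $1/n$, so $P\le K/2$.
- In (b), $P$ is at most the number of nonzero samples. Hence $\mathbb EP\le\rho N=K/16$ and $\mathbb P(P>K/2)\le1/8$.
- In (c), a run of length $M$ adds at most $J^{-1}\sum_{j:\,2^{-j}\le M/\Lambda}2^{-j}\le2M/(J\Lambda)$. Hence $P\le2N/(J\Lambda)=K/2$.

In each family, with probability at least $1/2$, the algorithm stops within the budget, no point is lucky, and $P\le K/2$. On this event the blocks with $k_b<K$ satisfy $\sum\eta_b^2\ge E/2$, and the output has $y_{b,K}\le1/2$ in each of them. Combining their directions from (12) with weights $\eta_b$ gives $g_-(\widehat\theta)^2\ge E/4$.

It follows that $\mathbb E[g_-(\widehat\theta)]\ge\sqrt E/4>\sqrt\epsilon$ for some choice of hidden indices. A successful algorithm must therefore use more than $N/4$ samples in expectation on some instance. In the three families, $N$ is at least a universal constant times
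$$\frac{nL\Delta}\epsilon,\qquad\frac{L\Delta\sigma^2}{\epsilon^2},\qquad\frac{L\Delta\sigma^2\log^2(2n)}{\epsilon^2},$$
respectively.

**Step 5: the term $n\sigma^2/\epsilon$.** We use masked norms of the kind considered by Shalev-Shwartz et al. (2009). Index the coordinates by the sets $U\subset[\![1,n]\!]$ with $|U|\ge n/2$. Let $\Theta$ be a cube of diameter $\sqrt{\Delta/L}$, and let $a$ be uniform on $\Theta$. Let $P_i$ project onto the coordinates $U$ that contain $i$. With $\eta=5\sqrt\epsilon$ and $\rho=\eta^2/(\eta^2+\sigma^2)$, define
$$\mathcal L_i(\theta)=\widehat{\mathcal L}_i(\theta;\bar\theta)=\eta\|P_i(\theta-a)\|,\qquad r_i=(z/\rho)\,\mathcal L_i,$$
where the samples $z$ are independent Bernoulli variables with parameter $\rho$.

Here $\widehat e=0$, the gap is at most $\eta\sqrt{\Delta/L}\le\Delta$, and H4′ holds because $\eta^2(1-\rho)/\rho=\sigma^2$. The batch error vanishes at $a$, which gives (7).

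Since $\frac1n\sum_iP_i\succeq\frac12I$, every $\theta\ne a$ satisfies
$$-\mathcal L'(\theta,a-\theta)=\mathcal L(\theta)\ge\frac\eta n\sum_i\frac{\|P_i(\theta-a)\|^2}{\|\theta-a\|}\ge\frac\eta2\|\theta-a\|.$$
Thus $g_-\ge\eta/2$ away from $a$.

Put $N=n/(8\rho)$ and suppose that the expected number of samples is at most $N/4$. By Markov's inequality applied twice, with probability at least $1/2$ the algorithm stops within $N$ samples and sees at most $n/2$ nonzero ones. The components that never returned a nonzero sample then form a set $U$ with $|U|\ge n/2$.

For a fixed $U$, the output on this event equals the output obtained when all answers from components in $U$ are replaced by zero. The latter does not depend on the coordinate $a_U$, so it equals $a$ with probability zero. A union bound over $U$ gives $\mathbb E[g_-(\widehat\theta)]\ge\eta/4>\sqrt\epsilon$. Hence more than $N/4\ge n\sigma^2/(800\epsilon)$ samples are necessary.

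Only family (c) uses dependent samples, so both assertions follow. $\square$

### A.3 Proof of Theorem 3

We may assume $\sigma>0$. On family (a) above, one sample determines a whole batch, so MISSO can be executed with $n+K_{\max}$ samples. Step 4 gives $n+K_{\max}>nK/8$. Since $K\ge16$,
$$K_{\max}\ge nK/16.\tag{16}$$

A second instance forces large batches. Put
$$\eta=2\sqrt\epsilon,\qquad\lambda=\frac{2\eta}L,\qquad\varrho=\sqrt{\Delta/L}\ge\lambda,\qquad\Lambda=\Big(\frac{\sigma\varrho}{3\eta\lambda}\Big)^2=\frac{\sigma^2L\Delta}{576\,\epsilon^2}.$$
Let $\theta=(\varrho u,\lambda w)$, with $u$ in the probability simplex of $\mathbb R^{n+1}$ and $w\in[0,1]$. Start from $(u,w)=(e_1,1)$. Let $\zeta\in\mathbb R^{n+1}$ have entries $\zeta_j=j/(n+1)^2$. For every $i$, define
$$\mathcal L_i=\eta\lambda w,\qquad\widehat{\mathcal L}_i=\mathcal L_i+\tfrac{\eta\lambda}2\big(w-\bar w+\langle\bar u,u-\bar u\rangle\big)^2,$$
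$$r_i=\widehat{\mathcal L}_i+\mathbf 1\{z<\Lambda\}\,\eta\lambda\,\langle2\bar u+\zeta,u-\bar u\rangle.$$
The chain is $z_m=\min\{m,\lceil\Lambda\rceil\}$.

H1 and H3 are immediate. Each error $e=\widehat{\mathcal L}_i-\mathcal L_i$ satisfies
$$\|\nabla_\theta e\|^2\le2\eta\lambda(\lambda^{-2}+\varrho^{-2})\,e\le2Le,$$
so H2 follows by Jensen's inequality. As $\|\zeta\|\le1$, the batch error has Lipschitz constant at most $(3\eta\lambda/\varrho)\min\{1,\Lambda/M\}\le\sigma/\sqrt M$. It vanishes at the anchor, the diameter is at most $\sqrt3\varrho$, and the gap is $8\epsilon/L\le\Delta$. The instance is thus in $\mathcal P$.

At an anchor $(\bar u,\bar w)=(e_j,1)$, a batch of size less than $\Lambda$ equals, up to an additive constant,
$$\eta\lambda\Big[\tfrac12(w+u_j-1)^2+u_j+\langle\zeta,u\rangle\Big].$$
Suppose that all stored batches have this form, and let $n_j$ of them be anchored at $e_j$. Up to a constant and the factor $\eta\lambda$, their average is a nonnegative combination of squares plus the linear form $\sum_j(\zeta_j+n_j/n)u_j$.

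At least one of the $n+1$ vertices has $n_j=0$. The $\zeta_j$ are distinct and lie in $(0,1/n)$, so the linear form is uniquely minimized at such a vertex. There the squares vanish exactly when $w=1$. The next iterate is therefore again a vertex with $w=1$.

Let $k_0$ be the first index with $M_{(k_0)}\ge\Lambda$, with $k_0=\infty$ if there is none. By induction, every $\theta^{(k)}$ with $k\le k_0$ has $w=1$, and hence $g_-(\theta^{(k)})=\eta=2\sqrt\epsilon$. The assumed accuracy forces $k_0+1\le K_{\max}/2$. Since the batch sizes are nondecreasing, (16) gives
$$\sum_{k<K_{\max}}M_{(k)}\ge\frac{K_{\max}\Lambda}2\ge\frac{nK\Lambda}{32}\ge c\,\frac{n\sigma^2(L\Delta)^2}{\epsilon^3}.\qquad\square$$

### A.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials whenever the relative interiors of their domains meet (Rockafellar, 1970, Theorem 23.8). Extending the $f_i$ by $+\infty$ outside $\Theta$ gives (i).

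For (ii), let $\delta=\operatorname{Lip}(f_1-f_2)$. For $y\in\Theta$,
$$f_2(y)+\delta\|y-x\|-f_2(x)\ge f_1(y)-f_1(x)\ge\langle v,y-x\rangle.$$
So $v$ is a subgradient of $f_2+\delta\|\cdot-x\|$ at $x$. By the same sum rule, it is an element of $\partial f_2(x)$ plus a vector of norm at most $\delta$.

For (iii), let $e=f-\mathcal L$, so that $e\ge0$ on $\Theta$ and $e(\bar\theta)=0$. For $\tau>0$, H2 bounds the gradient norm of $\sqrt{e+\tau}$ on $\Theta$ by $\sqrt{L/2}$. The mean value theorem and $\tau\downarrow0$ give $e(x)\le\frac L2\|x-\bar\theta\|^2$. Applying H2 again, $\|\nabla e(x)\|\le L\|x-\bar\theta\|$. The claim follows from $\mathcal L'(x,y-x)\ge\langle v-\nabla e(x),y-x\rangle$ for all $y\in\Theta$. $\square$

**Proof of Lemma 2.** For plain batches this is H4′. For robust batches, put $\alpha=\sigma/\sqrt M$; the case $\alpha=0$ is trivial. Measure distances in the seminorm $\operatorname{Lip}$, and let $\delta$ be the median of the five distances to the exact surrogate.

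The three closest copies are within $2\delta$ of one another. The selected copy is therefore within $2\delta$ of at least three copies. One of these is among the three closest, so the selected copy has error at most $3\delta$.

By independence and Markov's inequality, $\mathbb P(\delta>t)\le10(\alpha/t)^3$. Hence
$$\mathbb E\delta^2\le4\alpha^2+\int_{2\alpha}^\infty20\alpha^3t^{-2}\,dt=14\alpha^2,$$
and the mean squared error of the selected copy is at most $126\sigma^2/M$. $\square$
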